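\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\Pa}{\mathtt{pa}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\ex}{\mathtt{ex}}
\newcommand{\BIC}{\mathtt{BIC}}
\newcommand{\CMC}{\mathbb{CMC}}
\newcommand{\Fr}{\mathbb{F}\mathrm{r}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\razor}[1]{\medskip\noindent\fbox{\parbox{0.98\textwidth}{#1}}\medskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
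\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\title{Frugality Is Rate-Optimal: Counting the Errors of Causal Discovery without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A \textit{causal razor} is an assumption that ties the true causal DAG to the observed distribution. Razors are usually compared by logical strength, which does not say how much damage is done when a razor is almost violated. We determine this damage for \textit{frugality}, the preference for the sparsest Markovian DAG. Take any DAG on $m$ variables, however dense, and a well-conditioned linear Gaussian model on it with randomly perturbed coefficients. Given $n\ge\mathrm{poly}(m)$ samples, with high probability, every DAG whose BIC score is at least that of the truth has all its wrong adjacencies and unshielded colliders covered by
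\[
O\Big(\frac{m}{\log n}\,\log\Big(2+\frac{m}{\log n}\Big)\Big)
\]
pairs of variables. This is $O(1)$ pairs per variable, and no form of faithfulness is assumed. We prove a matching lower bound for all algorithms and all such $n$ up to $e^{cm}$. Throughout this range, removing edges on the strength of adjacency faithfulness can cause $\Omega(m^2)$ errors.
\end{abstract}

\section{Introduction}

Causal discovery seeks to recover a directed acyclic graph (DAG) $\G^*$ from samples of the distribution $\Prob$ that it generates. Many DAGs are Markovian to the same distribution, so some further principle has to choose among them. \citet{Lam} calls such principles \textit{causal razors} and arranges thirteen of them by logical strength.

The best known razor is \textit{faithfulness}, which requires every conditional independence (CI) in $\Prob$ to be entailed by $\G^*$. In a linear Gaussian model it fails only on a null set of coefficients \citep{SGS}. A finite sample, however, cannot tell a tiny partial correlation from zero. \citet{Uhler} showed that randomly drawn coefficients produce such \textit{almost violations} very often. This is the main reason for studying weaker razors.

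The leading alternative is \textit{frugality}: choose a Markovian DAG with the fewest edges \citep{RU,Forster}. For linear Gaussian models it coincides with parameter minimality, and it is the razor behind the Bayesian information criterion (BIC). Yet frugality can be misled too. Consider the following example of \citet{RU}. Let $\G^*$ have the edges $1\to2\to3\to4$ and $1\to4$. If the two directed paths from $1$ to $4$ cancel, then the DAG with edges $1\to2$, $1\to3$, $3\to2$, $4\to3$ is Markovian and equally sparse. A large dense DAG offers exponentially many opportunities for a near cancellation. Nothing in the logical hierarchy prevents a sparsest well-fitting DAG from then being unrelated to the truth.

\citet{Lam} leaves open how these weaker razors fare under almost violations, and asks what reason we have to expect simplicity to lead to the truth. The finite-sample guarantees that we know for general linear Gaussian models do not settle this, because they assume that the relevant near cancellations are absent. \citet{KB} assume strong faithfulness, and \citet{RU} assume a strong form of unique frugality. \citet{vdGB} assume a beta-min condition for every ordering of the variables; their main theorem controls the estimated coefficients and the number of edges. \citet{AAZ} recover supports under related signal conditions. Sharp rates are known when extra structure, such as equal noise variances, identifies the ordering \citep{GTA}. Meanwhile, algorithms that optimize BIC are strikingly accurate on dense simulated DAGs \citep{GRaSP,BOSS,FLOP}.

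In this work we allow almost violations to occur and count the errors that they cause. The true DAG on $m$ vertices is arbitrary, and so are the noise variances. We assume only that the coefficients are independent with bounded densities, and that the covariance matrix has bounded spectrum. Put
\[
\rho(x):=x\log(2+x).
\]
For every sample size $n$ between a fixed power of $m$ and $e^{cm}$, we prove the following.
\begin{itemize}
\item BIC errs on $O(\rho(m/\log n))$ pairs of vertices, counting both adjacencies and unshielded colliders (\textbf{Theorem \ref{thm:bic}}).
\item Every algorithm gets $\Omega(\rho(m/\log n))$ adjacencies wrong on some DAG (\textbf{Theorem \ref{thm:lower}}).
\item Deleting an edge whenever some CI test accepts, as the SGS algorithm does, loses $\Omega(m^2)$ edges on some DAG (\textbf{Theorem \ref{thm:sgs}}).
\end{itemize}
When $\log n\le m^{0.99}$, the optimal number of errors is therefore of order $m\log m/\log n$. A DAG may have of order $m^2$ edges, and polynomially many samples suffice for BIC to find all but $O(m)$ of them.

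The upper bound rests on a geometric fact. \citet{Evans} observed that, at the point of total independence, Gaussian DAG models with different skeletons separate at first order, whereas those with the same skeleton do not. We give exact identities, valid at every covariance matrix, that read the skeleton off the tangent space and the unshielded colliders off the curvature. Hence two DAGs that differ in many places have models that separate in many independent directions. Random coefficients are very unlikely to come close to the rival model in all of these directions at once.

Some remarks on scope are in order. Our constants, including the exponent in the polynomial sample size, are large, so the results concern rates rather than particular experiments. They say most when the average degree is large. They are statistical and do not make BIC easier to optimize. Finally, optimality refers to the worst DAG, with random coefficients on it.

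The rest of the paper proceeds as follows. \textbf{Section \ref{sec:basic}} fixes the model and the error measure. \textbf{Section \ref{sec:razors}} defines frugality at a finite resolution and states its error bound. \textbf{Section \ref{sec:rigid}} develops the geometry and derives the bound. \textbf{Section \ref{sec:lower}} gives the lower bounds, \textbf{Section \ref{sec:alg}} treats BIC, and \textbf{Section \ref{sec:discuss}} lists open questions. The longer proofs are in the \textbf{Appendix}.

\section{Basic Terminologies}
\label{sec:basic}

All DAGs have the vertex set $\{1,\dots,m\}$ with $m\ge2$. We write $\E(\G)$ for the edges of $\G$ and $\Pa(j,\G)$ for the parents of $j$. A triple $(i,j,k)$ is \textit{unshielded} if $j$ is adjacent to $i$ and $k$, while $i$ and $k$ are distinct and non-adjacent. It is an \textit{unshielded collider} if moreover $i\to j\leftarrow k$. Two DAGs belong to the same Markov equivalence class (MEC) exactly when they have the same adjacencies and unshielded colliders \citep{VP}. We fix a topological order for each DAG; the words ``before'' and ``after'' refer to it.

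All distributions are centered, non-degenerate Gaussians. A linear Gaussian causal model on $\G$ sets $X_j$ equal to $\sum_{i\in\Pa(j,\G)}\theta_{ij}X_i$ plus an independent noise term of variance $1/\tau_j$. Its covariance matrix $\Sigma$ has the inverse
\begin{equation}
\label{eq:K}
K=\sum_j\tau_j\,b_jb_j^\top,\qquad b_j=e_j-\sum_{i\in\Pa(j,\G)}\theta_{ij}e_i .
\end{equation}
Let $\cM(\G)$ be the set of these precision matrices. They are the precision matrices of the Gaussians to which $\G$ is Markovian, so $\cM(\G)$ depends only on the MEC. For a complete DAG, (\ref{eq:K}) gives a smooth coordinate system on all positive definite matrices. In it, $\theta_{ij}$ and $1/\tau_j$ are the coefficients and the residual variance in the regression of $X_j$ on its predecessors.

\begin{definition}
A $\phi$-smooth model, where $\phi\ge1$, consists of a fixed DAG $\G^*$, fixed numbers $\tau_j>0$, and independent random coefficients $\theta_{ij}$ for the edges of $\G^*$, each with a density bounded by $\phi$. The resulting distribution $\Prob$ is $\kappa$-regular if all eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
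\end{definition}

For instance, an adversary may choose the coefficients, after which each is perturbed uniformly within an interval of length $1/\phi$. This is smoothed analysis in the sense of \citet{ST}. For a concrete case, let $\G^*$ have maximum degree $\Delta\ge1$, let $\tau_j\in[1/2,2]$, and draw the coefficients uniformly from $[-1/(2\Delta),1/(2\Delta)]$. This model is $\Delta$-smooth. It is always $8$-regular, because the coefficient matrix has operator norm at most $1/2$.

We say that a statement holds \textit{with failure probability $\eta$} if the event ``$\Prob$ is $\kappa$-regular and the statement is false'' has probability at most $\eta$. We also write $\ex(\cH):=|\E(\cH)|-|\E(\G^*)|$ for the \textit{excess} of a DAG $\cH$, which may be negative.

\begin{definition}
The error $\err(\G,\cH)$ is the least size of a set $\mathbf F$ of unordered pairs of vertices such that
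\begin{enumerate}
\item[(a)] every pair adjacent in exactly one of $\G$ and $\cH$ belongs to $\mathbf F$;
\item[(b)] every unshielded collider of exactly one of $\G$ and $\cH$ has one of its three pairs in $\mathbf F$.
\end{enumerate}
\end{definition}

The error depends only on the two MECs, and it vanishes exactly when they coincide. It is at least the number of wrong adjacencies. \textbf{Lemma \ref{lem:orient}} will convert it into a bound on wrong orientations. The function $\rho$ comes from counting the MECs with a given error.

\begin{lemma}
\label{lem:count}
For every $b>0$ there is $C_b$ with the following property. If $L\ge C_b\log m$ and $t>C_b\,\rho(m/L)$ is an integer, then for any $\G$, the DAGs $\cH$ with $\err(\G,\cH)=t$ form at most $e^{bLt}$ MECs.
\end{lemma}
\begin{proof}
There are at most $m^{2t}$ choices of $\mathbf F$ together with the adjacency status of its pairs in $\cH$. This fixes the skeleton of $\cH$ and its unshielded colliders with no pair in $\mathbf F$. Let $\mathbf u$ be the set of at most $2t$ vertices occurring in $\mathbf F$. In any remaining triple, every edge has an endpoint in $\mathbf u$. Its direction is thus fixed by the order of $\mathbf u$ in $\cH$ and the position of each other vertex relative to $\mathbf u$. Hence there are at most $m^{4t}(2t+1)^m$ MECs.

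Write $C=C_b\ge1$ and $x=m/L$. For large $C$ we have $m^{4t}\le e^{bLt/2}$. The function $\log(2t+1)/t$ is decreasing, and $2C\rho(x)+1\le2C(2+x)^2$. So
\[
\frac{\log(2t+1)}{t}\le\frac{\log(2C)+2\log(2+x)}{Cx\log(2+x)}\le\frac{2\log(2C)+2}{Cx}\le\frac{b}{2x}
\]
for large $C$. This says that $(2t+1)^m\le e^{bLt/2}$.
\end{proof}

\section{Causal Razors at a Finite Resolution}
\label{sec:razors}

A finite sample reveals $\Prob$ only up to some resolution $\delta>0$. We build this resolution into the razors, using the three-part format of \citet{Lam}. Below, $\mathrm{KL}$ is the Kullback--Leibler divergence.

\razor{\begin{definition}
($\delta$-Markov) For a distribution $\Prob$,
\begin{itemize}
\item {[class]} $\CMC_\delta(\Prob):=\{\G:\G$ is Markovian to some Gaussian $\Prob'$ with $\mathrm{KL}(\Prob\,\|\,\Prob')\le\delta^2\}$;
\item {[property]} $\G$ is $\delta$-Markovian if $\G\in\CMC_\delta(\Prob)$;
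\item {[razor]} the $\delta$-Markov condition states that $\G^*\in\CMC_\delta(\Prob)$.
\end{itemize}
\end{definition}}

\razor{\begin{definition}
($\delta$-frugality) For a distribution $\Prob$,
\begin{itemize}
\item {[class]} $\Fr_\delta(\Prob)$ consists of the members of $\CMC_\delta(\Prob)$ with the fewest edges;
\item {[property]} $\G$ is $\delta$-frugal if $\G\in\Fr_\delta(\Prob)$;
\item {[razor]} the $\delta$-frugality assumption states that $\G^*\in\Fr_\delta(\Prob)$.
\end{itemize}
\end{definition}}

The first razor always holds in our models. The second may fail, and we do not assume it. The next theorem shows that acting on it is nevertheless safe: a well-fitting DAG can be far from the truth only by having proportionally many extra edges.

\begin{theorem}
\label{thm:main}
For every $\kappa\ge1$ there are $C,c>0$ such that the following holds for every $\phi$-smooth model and every $\delta\le(m\phi)^{-C}$. With failure probability $\delta^c$, every $\cH\in\CMC_\delta(\Prob)$ satisfies
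\[
\err(\G^*,\cH)\le C\max\Big\{\rho\Big(\frac{m}{\log(1/\delta)}\Big),\ \ex(\cH)\Big\}.
\]
In particular, every $\delta$-frugal DAG has error at most $C\rho(m/\log(1/\delta))$.
\end{theorem}

The proof is given at the end of the next section.

\section{Rigidity of DAG Models}
\label{sec:rigid}

Fix a covariance matrix $\Sigma$. Put $x_i=\Sigma^{1/2}e_i$ and $z_i=\Sigma^{-1/2}e_i$, which are dual bases of $\R^m$. Let $\cS$ be the space of symmetric $m\times m$ matrices with the Frobenius inner product and norm, and write $a\circ b:=ab^\top+ba^\top$.

Let $\G$ be any DAG, not necessarily Markovian. Let $\varepsilon_1,\dots,\varepsilon_m$ be the orthonormal vectors obtained from the $x_j$ by the Gram--Schmidt process in the order of $\G$. Let $P_j$ be the orthogonal projection onto $\spn\{x_i:i\in\Pa(j,\G)\}$. Define
\[
T_\G:=\spn\{a\circ\varepsilon_j:\ 1\le j\le m,\ a\in\operatorname{range}(P_j)+\R\varepsilon_j\}.
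\]
The range of $P_j$ lies in the span of the $\varepsilon_l$ with $l$ before $j$. So different $j$ contribute orthogonal subspaces, $\dim T_\G=|\E(\G)|+m$, and the orthogonal projection onto $T_\G$ is
\begin{equation}
\label{eq:Pi}
\Pi_\G A=\sum_l\Big[(P_lA\varepsilon_l)\circ\varepsilon_l+(\varepsilon_l^\top A\varepsilon_l)\,\varepsilon_l\varepsilon_l^\top\Big].
\end{equation}
For $A,B\in\cS$, define also
\[
Q_\G(A,B):=(1-\Pi_\G)\sum_l(P_lA\varepsilon_l)\circ(P_lB\varepsilon_l).
\]
Then $Q_\G(A,B)=Q_\G(\Pi_\G A,\Pi_\G B)$, and $\|Q_\G(A,B)\|\le2\|A\|\|B\|$ by the Cauchy--Schwarz inequality. When $\G$ is Markovian, $T_\G$ and $Q_\G$ are the tangent space and the second fundamental form of $\Sigma^{1/2}\cM(\G)\Sigma^{1/2}$ at the identity (see \textbf{Lemma \ref{lem:curv}}).

These objects depend on $\Sigma$ in a complicated way, but some of their entries do not depend on it at all. The entries below are the values of the characteristic imset of \citet{HLS} on pairs and on unshielded triples.

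\begin{lemma}
\label{lem:diag}
For every $\Sigma$ and every DAG $\G$:
\begin{enumerate}
\item[(a)] for $i\ne k$, the number $z_i^\top\,\Pi_\G(x_i\circ x_k)\,z_k$ is $1$ if $i$ and $k$ are adjacent, and $0$ otherwise;
\item[(b)] for an unshielded triple $(i,j,k)$, the number $z_i^\top\,Q_\G(x_i\circ x_j,\ x_k\circ z_j)\,z_k$ is $1$ if the triple is a collider, and $0$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $x_j\perp\varepsilon_l$ for $l$ after $j$, and $z_j\perp\varepsilon_l$ for $l$ before $j$. Since $\la x_j,z_j\ra=1$, it follows that
\begin{equation}
\label{eq:dual}
\la x_j,\varepsilon_l\ra\la z_j,\varepsilon_l\ra=\mathbf 1\{l=j\}.
\end{equation}

For (a), suppose that $i$ is before $k$, and put $A=x_i\circ x_k$ in (\ref{eq:Pi}). The terms with $l$ after $k$ vanish, and those with $l$ before $k$ annihilate $z_k$. For $l=k$ we have $A\varepsilon_k=\la x_k,\varepsilon_k\ra x_i$. Thus $(\Pi_\G A)z_k=P_kx_i$ by (\ref{eq:dual}). If $i$ is a parent of $k$, then $P_kx_i=x_i$. Otherwise $z_i$ is orthogonal to the range of $P_k$. This proves (a).

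For (b), put $A=x_i\circ x_j$ and $B=x_k\circ z_j$, and let $h$ be the later of $i$ and $k$. Suppose first that $l$ is not after $h$. Then the range of $(P_lA\varepsilon_l)\circ(P_lB\varepsilon_l)$ lies in the span of the $\varepsilon$'s before $h$. By (\ref{eq:Pi}), the same is true of its image under $\Pi_\G$. Both matrices annihilate $z_h$, so this $l$ contributes nothing.

If $l$ is after $h$, then $A\varepsilon_l=\la x_j,\varepsilon_l\ra x_i$ and $B\varepsilon_l=\la z_j,\varepsilon_l\ra x_k$. By (\ref{eq:dual}), only $l=j$ can contribute. Now $j$ is after $h$ exactly when the triple is a collider. In that case the contribution is $z_i^\top[(1-\Pi_\G)(x_i\circ x_k)]z_k$, which equals $1$ by (a).
\end{proof}

\begin{definition}
$\G$ and $\cH$ are $(q,\gamma)$-tangent at $\Sigma$ if there is a subspace $\cW\subseteq\cS$ of codimension at most $q$ such that, for all $A,B,N\in\cW$ of unit norm,
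\[
\|(\Pi_\G-\Pi_\cH)A\|\le\gamma\qquad\text{and}\qquad|\la Q_\G(A,B)-Q_\cH(A,B),N\ra|\le\gamma .
\]
\end{definition}

The next theorem turns tangency into a combinatorial conclusion, with a constant that depends on neither $m$ nor the degrees. Its treatment of colliders is an analytic relative of the slice-rank bound for diagonal tensors \citep{Tao}.

\begin{theorem}
\label{thm:rigid}
Let $\Sigma$ be $\kappa$-regular and $C_0:=2^{17}\kappa^6$. If $\G$ and $\cH$ are $(q,\gamma)$-tangent at $\Sigma$ with $\gamma\le1/(16\kappa^3)$, then $\err(\G,\cH)\le C_0\,q$.
\end{theorem}
\begin{proof}
Let $R$ be the orthogonal projection onto $\cW^\perp$, which has rank at most $q$. Each of the three families $(x_i\circ x_j)_{ij}$, $(x_i\circ z_j)_{ij}$ and $(\frac12z_i\circ z_j)_{ij}$ is the image of the orthonormal family $(e_ie_j^\top)_{ij}$ under a linear map of norm at most $2\kappa$. So every member $A$ has $\|A\|\le2\kappa$, and within each family
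\begin{equation}
\label{eq:frame}
\sum\|RA\|^2\le4\kappa^2q .
\end{equation}

Suppose that $i,k$ are adjacent in exactly one DAG. Put $A=x_i\circ x_k$ and $N=\frac12z_i\circ z_k$. By \textbf{Lemma \ref{lem:diag}}(a),
\[
1=|\la(\Pi_\G-\Pi_\cH)A,N\ra|\le2\kappa\,(2\kappa\gamma+\|RA\|).
\]
Hence $\|RA\|\ge1/(4\kappa)$. By (\ref{eq:frame}), there are at most $64\kappa^4q$ such pairs.

Call $(i,j,k)$ \textit{disputed} if it is unshielded in both DAGs and a collider in exactly one. Choose a maximal collection of disputed triples no two of which share a pair, and let $t$ be its size. For a member, put $A=x_i\circ x_j$, $B=x_k\circ z_j$ and $N=\frac12z_i\circ z_k$. The trilinear form $\la Q_\G(\cdot,\cdot)-Q_\cH(\cdot,\cdot),\cdot\ra$ has norm at most $4$. By \textbf{Lemma \ref{lem:diag}}(b), it equals $\pm1$ at $(A,B,N)$. Projecting the arguments onto $\cW$ one at a time gives
\[
1\le8\kappa^3\gamma+16\kappa^2\big(\|RA\|+\|RB\|+\|RN\|\big).
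\]
Thus $\|RA\|^2+\|RB\|^2+\|RN\|^2\ge1/(3072\kappa^4)$. Different triples use different members of each family, so (\ref{eq:frame}) gives $t\le36864\,\kappa^6q$.

Let $\mathbf F$ consist of the wrong adjacencies and the $3t$ pairs of the chosen triples. By maximality, every disputed triple has a pair in $\mathbf F$. Any other unshielded collider of exactly one DAG contains a wrong adjacency. Hence $\err(\G,\cH)\le64\kappa^4q+3t\le C_0q$.
\end{proof}

Randomness enters through one further result. If a rival model has a fair chance of fitting, then it must be tangent to the true model in almost all directions.

\begin{theorem}
\label{thm:tangent}
For every $\kappa\ge1$ there is $a>0$ with the following property. Consider a $\phi$-smooth model, a DAG $\cH$, an integer $r\ge1$ and $\delta>0$, and put $\gamma=(m\phi)^a\delta^{1/3}$. With failure probability $\gamma^r$, if $\cH$ is $\delta$-Markovian, then $\G^*$ and $\cH$ are $(\ex(\cH)+3(r-1),\gamma)$-tangent at $\Sigma$.
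\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:tangent}}.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:main}}]
Let $L=\log(1/\delta)$ and $\gamma=(m\phi)^a\delta^{1/3}$. For large $C$ we have $\gamma\le\delta^{1/4}\le1/(16\kappa^3)$. Choose one representative $\cH$ of each MEC whose error $t=\err(\G^*,\cH)$ exceeds $C\rho(m/L)$. Apply \textbf{Theorem \ref{thm:tangent}} to it with $r=\lceil t/(6C_0)\rceil$. The failure probability is at most $\delta^{t/(24C_0)}$. By \textbf{Lemma \ref{lem:count}} with $b=1/(48C_0)$, the total over all representatives is at most $\sum_{t\ge1}\delta^{t/(48C_0)}\le\delta^c$.

Suppose that no failure occurs and that a representative $\cH$ is $\delta$-Markovian. It is then $(q,\gamma)$-tangent to $\G^*$ for some $q<\ex(\cH)+t/(2C_0)$. \textbf{Theorem \ref{thm:rigid}} gives $t<C_0\,\ex(\cH)+t/2$. Therefore
\begin{equation}
\label{eq:record}
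t<2C_0\,\ex(\cH),\qquad\text{and $\G^*$ and $\cH$ are $(2\,\ex(\cH),\gamma)$-tangent.}
\end{equation}
The first part proves the theorem, since the error, the excess and the $\delta$-Markov property depend only on the MEC. A $\delta$-frugal DAG has $\ex(\cH)\le0$, because $\G^*$ is $\delta$-Markovian.
\end{proof}

\section{Optimality of Frugality}
\label{sec:lower}

A bound that decays only logarithmically may look like an artifact of the proof. It is in fact unavoidable, even under a standard prior. Put $\nu=100m$. The \textit{Wishart prior} on a DAG $\G$ draws, independently for each $j$,
\[
\nu\tau_j\sim\chi^2_{\nu-m+1+|\Pa(j,\G)|},\qquad\theta_{ij}\mid\tau_j\ \overset{\text{iid}}{\sim}\ N\big(0,1/(\nu\tau_j)\big).
\]
This is the zero-mean form of the prior of \citet{GH} behind the BGe score. An \textit{algorithm} below is any rule, possibly randomized, that maps $n$ i.i.d.\ samples from $\Prob$ to a graph.

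\begin{theorem}
\label{thm:lower}
There are absolute constants $c,m_0>0$ such that the following holds whenever $m\ge m_0$ and $m\le n\le e^{cm}$. For every algorithm there is a DAG $\G^*$ such that, under its Wishart prior and with probability at least $0.9$, the distribution $\Prob$ is $4$-regular and the output has at least $c\,\rho(m/\log n)$ wrong adjacencies. The same conclusion holds for some $8\sqrt m$-smooth model on $\G^*$.
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:lower}}.
\end{proof}

The proof hides missing edges in a complete DAG. Any single CI between two variables is represented by a complete DAG with one edge removed \citep{GRaSP}. Cliques with one edge removed also give lower bounds on the number of CI tests \citep{FZU}. We show that there are enough orderings to hide $\Omega(\rho(m/\log n))$ missing edges simultaneously among the accidental almost independencies.

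Stronger razors need not attain this rate. \textit{Adjacency faithfulness} \citep{Ramsey} states that adjacent variables are dependent given every set of other variables. The SGS algorithm acts on it by deleting the edge between $i$ and $j$ as soon as a CI test accepts for some conditioning set. We allow it any tests that reject with probability at most $1/2$ whenever the tested CI holds.

\begin{theorem}
\label{thm:sgs}
There are absolute constants $c,m_0>0$ such that, for $m\ge m_0$ and $m\le n\le e^{cm}$, the SGS algorithm deletes at least $cm^2$ true edges in expectation when $\G^*$ is complete and carries the Wishart prior.
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:lower}}.
\end{proof}

\section{Algorithmic Implications}
\label{sec:alg}

Given $n$ i.i.d.\ samples, let $\BIC(\cH)$ be twice the maximal log-likelihood over $\cM(\cH)$, minus $|\E(\cH)|\log n$ \citep{Schwarz}. Unlike $\delta$-frugality, BIC may prefer a DAG with more edges than the truth. Tangency limits how much likelihood such a DAG can gain, and the usual penalty turns out to be enough.

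\begin{theorem}
\label{thm:bic}
For every $\kappa\ge1$ there are $C,c>0$ such that the following holds for every $\phi$-smooth model and every $n\ge(m\phi)^C$. With failure probability $n^{-c}$ over the coefficients and the sample, every DAG $\cH$ with $\BIC(\cH)\ge\BIC(\G^*)$ satisfies
\[
\err(\G^*,\cH)\le C\,\frac{m}{\log n}\,\log\Big(2+\frac{m}{\log n}\Big).
\]
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:bic}}.
\end{proof}

Together with \textbf{Theorem \ref{thm:lower}}, this settles the optimal rate.

\begin{corollary}
Fix $\kappa\ge4$ and $s\ge1$, and let $\phi=m^s$. There are $C,c>0$ such that the following holds for large $m$ and $m^C\le n\le e^{cm}$. The least error that an algorithm can guarantee on all $\phi$-smooth models, with failure probability $1/2$, is of order $\rho(m/\log n)$. Maximizing BIC attains this order.
\end{corollary}

Once also $n\ge e^{C'm}$ for a suitable $C'$, the bound in \textbf{Theorem \ref{thm:bic}} is below $1$ and the true MEC is recovered exactly.

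The theorem does not need a global maximizer. It covers every search that ends at a score at least as high as that of the truth. \citet{FLOP} report that their local search regularly outscores the truth on dense simulated DAGs. Our result limits how wrong such outputs can be when the sample is polynomially large.

The error bound also controls the directions of edges that take part in many colliders.

\begin{lemma}
\label{lem:orient}
Let $\G^*$ have maximum degree $\Delta$, and let $w\ge1$. Of the edges of $\G^*$ that lie in at least $w$ unshielded colliders, all but $(1+4\Delta/w)\,\err(\G^*,\cH)$ occur in $\cH$ with the same direction.
\end{lemma}
\begin{proof}
Let $\mathbf F$ attain the error. Suppose that such an edge $i\to j$ is not in $\cH$ and that $\{i,j\}\notin\mathbf F$. None of its colliders $i\to j\leftarrow k$ is in $\cH$, so each has $\{i,k\}$ or $\{j,k\}$ in $\mathbf F$. Hence $i$ or $j$ lies in at least $w/2$ pairs of $\mathbf F$. There are at most $4|\mathbf F|/w$ such vertices, and each meets at most $\Delta$ edges.
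\end{proof}

\begin{example}
Let $\G^*$ consist of two or more layers of equal size. Suppose that each vertex outside the first layer has $d\ge2$ parents, all in the previous layer, and that no vertex has more than $d$ children. There are at least $dm/2$ edges, and \textbf{Lemma \ref{lem:orient}} applies to all of them with $\Delta\le2d$ and $w=d-1$. In the setting of \textbf{Theorem \ref{thm:bic}}, a BIC maximizer thus has $O(m)$ missing, extra or reversed edges, with a constant independent of $d$.
\end{example}

\section{Discussions}
\label{sec:discuss}

For linear Gaussian models, the case for simplicity does not require the true DAG to be the simplest one that fits. In the worst case, no razor identifies the true MEC from a subexponential sample. Frugality still keeps the errors to $O(1)$ pairs per variable, and no other method improves on its worst-case rate by more than a constant factor.

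Several questions remain. First, frugality and parameter minimality come apart for multinomial models \citep{Lam}. Counting errors gives a criterion for choosing between them, but our theorems do not cover that case. Second, our lower bound uses nearly complete DAGs, and the optimal rate under a growing degree bound may be smaller. Third, we do not know whether the bounded spectrum can be dropped, or how far the required sample size can be lowered. Lastly, we do not know whether a polynomial-time algorithm can attain the optimal rate.

\appendix

\section{Proof of Theorem \ref{thm:tangent}}
\label{app:tangent}

Once $\Sigma$ is fixed, we represent a precision matrix $\tilde K$ by $\Sigma^{1/2}\tilde K\Sigma^{1/2}=I+A$. We call these the \textit{whitened coordinates}. Twice the KL divergence from $N(0,\Sigma)$ to the corresponding Gaussian is
\[
D(A):=\operatorname{tr}A-\log\det(I+A).
\]
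Comparing eigenvalues, and using convexity when $\|A\|>1$, gives
\begin{equation}
\label{eq:D}
D(A)\ge\tfrac14\min\{\|A\|^2,\|A\|\},\qquad\big|D(A)-\tfrac12\|A\|^2\big|\le\|A\|^3\ \text{ if }\|A\|\le\tfrac12 .
\end{equation}
So for $\delta<1/3$, the model of a $\delta$-Markovian DAG contains a point $I+A$ with $\|A\|\le3\delta$.

\begin{lemma}
\label{lem:curv}
Fix $\Sigma$ and $\G$. For each $j$, let $u_j$ be a smooth function of a Euclidean parameter, with values in $\operatorname{range}(P_j)+\R\varepsilon_j$ and equal to $\varepsilon_j$ at a base point. Put $\Phi=\sum_ju_ju_j^\top$. At the base point, for all directions $v$ and $w$,
\[
\Phi'v\in T_\G\qquad\text{and}\qquad(1-\Pi_\G)\Phi''(v,w)=Q_\G(\Phi'v,\Phi'w).
\]
\end{lemma}
\begin{proof}
We have $\Phi'v=\sum_j(u_j'v)\circ\varepsilon_j\in T_\G$, and so $P_j(\Phi'v)\varepsilon_j=P_j(u_j'v)$. Also
\[
\Phi''(v,w)=\sum_j\big[(u_j'v)\circ(u_j'w)+u_j''(v,w)\circ\varepsilon_j\big].
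\]
Modulo $T_\G$, this equals $\sum_jP_j(u_j'v)\circ P_j(u_j'w)$.
\end{proof}

The next lemma says that functions which are all small at a random point have a Jacobian that is nearly of low rank. Bounding the volume of near cancellations by the degree of a polynomial goes back, in this context, to \citet{Uhler}. The choice of the submatrix is a form of the maximal-volume principle \citep{GT}.

\begin{lemma}
\label{lem:pivot}
Let $\zeta\in\R^{n_2}$ have independent coordinates with densities at most $\phi$. Let $F$ have $n_1$ components, each a ratio of polynomials of degree at most $d\ge1$. Let $r\ge1$ and $\delta,\eta>0$. Outside an event of probability at most $(2n_1n_2d\phi\delta/\eta)^r$, the following holds. If no denominator vanishes at $\zeta$ and $\|F(\zeta)\|_\infty\le\delta$, then $F'(\zeta)$ has an invertible square submatrix of size less than $r$, possibly empty, whose Schur complement has all entries in $[-\eta,\eta]$.
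\end{lemma}
\begin{proof}
Choose $r$ components and $r$ coordinates, and condition on the other coordinates. Let $\Omega\subseteq\R^r$ be the set on which the chosen components are defined and lie in $[-\delta,\delta]$, and their Jacobian determinant has absolute value at least $\eta^r$.

The points of $\Omega$ with a prescribed image become, after clearing denominators, non-degenerate zeros of $r$ polynomials of degree at most $d$. By B\'ezout's theorem there are at most $d^r$ of them. The area formula then gives $\eta^r\operatorname{vol}(\Omega)\le d^r(2\delta)^r$. Thus $\Omega$ has probability at most $(2d\phi\delta/\eta)^r$. There are at most $(n_1n_2)^r$ choices. So outside an event of the stated probability, the hypotheses imply that all $r\times r$ minors of $F'(\zeta)$ are less than $\eta^r$ in absolute value.

Among square submatrices of size $s\le r$, choose one that maximizes $|\det|/\eta^s$. The empty submatrix has value $1$, so the maximizer is invertible and has $s<r$. Each entry of its Schur complement is, up to sign, a minor of size $s+1$ divided by its determinant. By maximality, this is at most $\eta$ in absolute value.
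\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:tangent}}]
Write $\G=\G^*$. Let $O_*(y)$ denote a quantity of norm at most $(m\phi)^{a'}y$, where $a'$ depends only on $\kappa$. The claim is trivial if $\gamma\ge1$. By taking $a$ large, we may therefore assume that each quantity $O_*(\delta^{1/3})$ below is at most $1/2$.

\medskip\noindent\textit{Step 1: randomizing the scales.} Rescaling the variables changes the $x_i$ only by positive factors and a common orthogonal map. It thus affects neither tangency nor the $\delta$-Markov property. Draw $s_1,\dots,s_m$ independently and uniformly from $[1,2]$, and put $\zeta=(\theta,s)$. Replace the precision matrix (\ref{eq:K}) by
\[
K(\zeta):=\operatorname{diag}(s)\,K\,\operatorname{diag}(s)\in\cM(\G).
\]
This is a polynomial of degree at most $4$ in $|\E(\G)|+m$ independent coordinates with densities at most $\phi$. It is $4\kappa$-regular when $\Prob$ is $\kappa$-regular, as we assume from now on. We whiten at the realized value of $K(\zeta)$, and write $\Phi$ for the map $K(\cdot)$ in these coordinates.

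\medskip\noindent\textit{Step 2: coordinates.} In any order, the residual precisions are diagonal entries of Schur complements of the precision matrix. The regression coefficients are, up to sign, other entries divided by these. On the ball $\|A\|\le1/2$, all principal submatrices have bounded inverses and the residual precisions are bounded below. So these coordinates and their first two derivatives are $O_*(1)$ on that ball.

In the order of $\G$, the coordinates of $K(\zeta)$ are $\tau_js_j^2$ and $\theta_{ij}s_i/s_j$, where $\tau_j\in[1/\kappa,\kappa]$. They determine $\zeta$ with derivative $O_*(1)$. Also, (\ref{eq:K}) exhibits $\Phi$ as a family of the kind in \textbf{Lemma \ref{lem:curv}}. By counting dimensions, $\Phi'$ is an isomorphism onto $T_\G$. The maps $\Phi'$, $(\Phi')^{-1}$ and $\Phi''$ are all $O_*(1)$.

In the order of $\cH$, let $f$ be the vector of the regression coefficients that belong to non-adjacent pairs of $\cH$. Then $\cM(\cH)=\{f=0\}$. Differentiating (\ref{eq:K}) gives a right inverse of $f'$ that is $O_*(1)$. The level set of $f$ through $I$ is parameterized by the remaining coordinates. This is a family as in \textbf{Lemma \ref{lem:curv}} for $\cH$, whether or not $f(I)=0$. Hence $\ker f'=T_\cH$. Differentiating twice along the level set gives, for every vector $\lambda$,
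\begin{equation}
\label{eq:level}
\lambda^\top f''(A,B)=-\la Q_\cH(A,B),(f')^*\lambda\ra\qquad(A,B\in T_\cH).
\end{equation}
The bound on the right inverse gives
\begin{equation}
\label{eq:inverse}
(1-\Pi_\cH)A=O_*(|f'A|),\qquad\lambda=O_*(\|(f')^*\lambda\|).
\end{equation}

\medskip\noindent\textit{Step 3: two applications of \textbf{Lemma \ref{lem:pivot}}.} Let $F(\zeta)$ be the value of $f$ at the precision matrix $K(\zeta)$. This function does not depend on the whitening. By Cramer's rule, its components are ratios of minors of $K(\zeta)$, of degree at most $4m$ and with positive denominators. If $\cH$ is $\delta$-Markovian, then $F(\zeta)=O_*(\delta)$ by (\ref{eq:D}) and Step 2. Apply the lemma to $F$ with this threshold and $\eta=\delta^{2/3}$.

There are at most $m^{O(r)}$ possible positions for the resulting submatrix. For each position, the Schur complement $S$ of $F'$ is a fixed matrix of rational functions of $\zeta$. Their degrees are $m^{O(1)}$, and their denominators are non-zero where $F$ is defined and the submatrix is invertible. Apply the lemma to the entries of each such $S$, with threshold $\delta^{2/3}$ and $\eta=\delta^{1/3}$. For large $a$, all the exceptional events together have probability at most $\gamma^r$. Assume that none occurs and that $\cH$ is $\delta$-Markovian.

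Write $F'$ in blocks $J_{11},J_{12},J_{21},J_{22}$, where $J_{11}$ is the first submatrix obtained. Put
\[
Y=\begin{pmatrix}-J_{21}J_{11}^{-1}&I\end{pmatrix},\qquad Z=\begin{pmatrix}-J_{11}^{-1}J_{12}\\I\end{pmatrix}.
\]
Direct calculation with $S=J_{22}-J_{21}J_{11}^{-1}J_{12}$ shows that
\[
YF'=\begin{pmatrix}0&S\end{pmatrix},\qquad F'Z=\begin{pmatrix}0\\S\end{pmatrix},\qquad S'w=Y\,F''(w,\cdot)\,Z .
\]
Let $\Lambda$ be the row space of $Y$ and $V_1$ the column space of $Z$. Both have codimension at most $r-1$. Because of the identity blocks, a unit vector in either space has a coefficient vector of length at most $1$. The same construction, applied to the Jacobian of $S$, gives a subspace $V_2$ of codimension at most $r-1$ on which $S'w=O_*(\delta^{1/3}|w|)$. Put $V=V_1\cap V_2$. For unit vectors $\lambda\in\Lambda$ and $v,w\in V$, we conclude that
\begin{equation}
\label{eq:small}
F'v,\qquad\lambda^\top F',\qquad\lambda^\top F''(v,w)\qquad\text{are all }O_*(\delta^{1/3}).
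\end{equation}

\medskip\noindent\textit{Step 4: tangency.} Put $\cV=\Phi'V\subseteq T_\G$ and $\cN=(f')^*\Lambda\subseteq T_\cH^\perp$. Take $A=\Phi'v$ and $B=\Phi'w$ in $\cV$, and $N=(f')^*\lambda$ in $\cN$, all of unit norm. Then $v,w,\lambda$ are $O_*(1)$. Since $F'=f'\Phi'$, equations (\ref{eq:inverse}) and (\ref{eq:small}) give
\begin{equation}
\label{eq:first}
(1-\Pi_\cH)A=O_*(\delta^{1/3}),\qquad\Pi_\G N=O_*(\delta^{1/3}).
\end{equation}
By the chain rule, $\lambda^\top F''(v,w)=\lambda^\top f''(A,B)+\la\Phi''(v,w),N\ra$. In the first term, replace $A$ and $B$ by their projections onto $T_\cH$ and use (\ref{eq:level}). In the second, replace $N$ by $(1-\Pi_\G)N$ and use \textbf{Lemma \ref{lem:curv}}. By (\ref{eq:small}) and (\ref{eq:first}),
\begin{equation}
\label{eq:second}
\la Q_\G(A,B)-Q_\cH(A,B),N\ra=O_*(\delta^{1/3}).
\end{equation}

Let $\cW=\cV+\cN$. By (\ref{eq:first}), unit vectors of $\cV$ and $\cN$ have inner product at most $1/2$. So the sum is direct, and the two components of a unit vector have norm at most $\sqrt2$. The codimension of $\cW$ is at most
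\[
\dim\cS-\big(\dim T_\G-2(r-1)\big)-\big(\dim\cS-\dim T_\cH-(r-1)\big)=\ex(\cH)+3(r-1).
\]
By (\ref{eq:first}), $\Pi_\G-\Pi_\cH$ is $O_*(\delta^{1/3})$ on both summands. For the trilinear form, split each argument into its two components. If the first or second argument is in $\cN$, then the $Q_\cH$ term vanishes and the $Q_\G$ term is $O_*(\delta^{1/3})$ by (\ref{eq:first}). If the third is in $\cV$, then the $Q_\G$ term vanishes and the $Q_\cH$ term is $O_*(\delta^{1/3})$ by (\ref{eq:first}). The remaining case is (\ref{eq:second}). Taking $a$ large completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:sgs}}
\label{app:lower}

We compare a planted and an unplanted distribution by a second moment, a method familiar from random constraint satisfaction \citep{ACO}. Throughout, $m$ is large and $n\ge m$.

Let $g$ be a $\nu\times m$ matrix of independent standard normals with columns $g_j$, and put $K=g^\top g/\nu$. Given an order $\pi$ of the vertices, orthonormalize the columns from the last to the first, obtaining vectors $h_j$. Put $U_{ij}=\la g_i,h_j\ra/\sqrt\nu$, so that $K=UU^\top$. By Bartlett's decomposition, the entries of $U$ are independent. They are $N(0,1/\nu)$ for $i$ before $j$ and zero for $i$ after $j$. Also $\nu U_{jj}^2\sim\chi^2_{\nu-k}$, where $k$ is the number of vertices after $j$. Reading column $j$ of $U$ as $\sqrt{\tau_j}\,b_j$, we get the Wishart prior on the complete DAG with order $\pi$.

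Call $g$, or any set of its columns, \textit{good} if its singular values lie in $[\sqrt\nu/2,2\sqrt\nu]$. Subsets of a good set of columns are good.

Fix disjoint pairs $(a_1,b_1),\dots,(a_r,b_r)$ of vertices, with $1\le r\le m/100$. An order is \textit{admissible} if each $b_t$ immediately follows $a_t$ and the pairs appear in the order of their indices. For such $\pi$, let $\G_\pi$ be the complete DAG with the edges $a_t\to b_t$ removed. Define
\[
\xi_t^\pi:=\la g_{a_t},h_{b_t}\ra,\qquad\mathcal A_\pi:=\{|\xi_t^\pi|\le1/n\text{ for all }t\}.
\]
Then $\Pr(\mathcal A_\pi)=\alpha^r$, where $\alpha:=\Pr(|N(0,1)|\le1/n)\ge1/(2n)$. Let $U_0$ be $U$ with the entries $(a_t,b_t)$ set to zero, and put $K_0=U_0U_0^\top\in\cM(\G_\pi)$.

\begin{lemma}
\label{lem:couple}
Conditionally on $\mathcal A_\pi$:
\begin{enumerate}
\item[(a)] with probability at least $0.99$, $g$ is good and $K_0$ is $4$-regular;
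\item[(b)] for good $g$, the laws of $n$ samples from $K$ and from $K_0$ are within $O(n^{-1/2})$ in total variation;
\item[(c)] the law of $K_0$ is within $0.01$ of the Wishart prior on $\G_\pi$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $U_0$ is independent of $\mathcal A_\pi$. Unconditionally, the singular values of $g$ lie within $2\sqrt m$ of $\sqrt\nu$ with probability at least $1-2e^{-m/2}$ \citep{DS}. Those of $U$ then lie in $[0.8,1.2]$. Moreover $\mathbb E\|U-U_0\|^2=r/\nu\le10^{-4}$. By Markov's inequality, the singular values of $U_0$ lie in $[0.6,1.4]$ with probability at least $0.99$. On $\mathcal A_\pi$ we have $\|U-U_0\|\le1/(100n)$, which proves (a).

For good $g$, the same bound and (\ref{eq:D}) give a KL divergence of $O(n^{-2})$ per sample. Pinsker's inequality proves (b).

For (c), the two laws differ only in that $r$ of the $\chi^2$ variables have $k\ge99m$ degrees of freedom instead of $k-1$. We have $\mathrm{KL}(\chi^2_k\,\|\,\chi^2_{k-1})\le\frac18\sup_{y\ge(k-1)/2}(\log\Gamma)''(y)\le1/k$. Pinsker's inequality applies again.
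\end{proof}

\begin{lemma}
\label{lem:second}
Let $\pi,\pi'$ be admissible, and let $R_t,R_t'$ be the sets of vertices after $b_t$ in them. Put $d_t=\max\{|R_t\setminus R_t'|,|R_t'\setminus R_t|\}$. Then
\[
\Pr(\mathcal A_\pi\cap\mathcal A_{\pi'}\cap\{g\text{ good}\})\le\alpha^{2r}\prod_t\psi(d_t),
\]
where $\psi(d)=1/\alpha$ for $d\le2$, and $\psi(d)=\min\{1/\alpha,\ 420\sqrt{m/d}\}$ for $d\ge3$.
\end{lemma}
\begin{proof}
Fix $t$, condition on all columns outside the first $t$ pairs, and suppose that they are good. They include the columns in $R_t\cup R_t'$, and they determine $\xi_u^\pi$ and $\xi_u^{\pi'}$ for $u>t$. It suffices to show that, conditionally,
\begin{equation}
\label{eq:onestep}
\Pr\big(|\xi_t^\pi|\le1/n,\ |\xi_t^{\pi'}|\le1/n,\ |g_{b_t}|\le2\sqrt\nu\big)\le\alpha^2\psi(d_t).
\end{equation}
Indeed, we can then integrate out the pairs $t=1,\dots,r$ in turn, each time retaining the condition that the remaining columns are good.

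The first condition in (\ref{eq:onestep}) alone has probability $\alpha$. For the other bound, suppose that $d=|R_t'\setminus R_t|\ge3$. Let $w$ and $w'$ be the components of $g_{b_t}$ orthogonal to the columns in $R_t$ and in $R_t'$, and let $\omega$ be the angle between them. Given $g_{b_t}$, the variables $\xi_t^\pi,\xi_t^{\pi'}$ are standard normals with correlation $\cos\omega$. Both lie in $[-1/n,1/n]$ with probability at most
\[
\frac{(2/n)^2}{2\pi\sin\omega}\le\frac{3\alpha^2}{\sin\omega}.
\]
Let $P$ be the projection onto the span of the columns in $R_t'\setminus R_t$. Since $Pw'=0$, we have $\sin\omega\ge|Pw|/|w|\ge|Pw|/(2\sqrt\nu)$ on the event in (\ref{eq:onestep}). By goodness, each unit vector in the range of $P$ is at distance at least $1/4$ from the span of the columns in $R_t$. So $Pw$ is a centered $d$-dimensional Gaussian with covariance at least $I/16$. Consequently $\mathbb E|Pw|^{-1}\le4(d-2)^{-1/2}\le4\sqrt{3/d}$. The left side of (\ref{eq:onestep}) is thus at most $24\alpha^2\sqrt{3\nu/d}\le420\,\alpha^2\sqrt{m/d}$.
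\end{proof}

For a random admissible order, put $\mathcal L(g):=\alpha^{-r}\Pr_\pi(g\in\mathcal A_\pi)$. This is the density, relative to the unconditional law of $g$, of the \textit{planted} law obtained by drawing $\pi$ and then conditioning on $\mathcal A_\pi$. The two lemmas give
\begin{equation}
\label{eq:moments}
\mathbb E[\mathcal L\,\mathbf 1_{\rm good}]\ge0.99,\qquad\mathbb E[\mathcal L^2\,\mathbf 1_{\rm good}]\le\mathbb E_{\pi,\pi'}\prod_t\psi(d_t),
\end{equation}
where $\pi'$ is an independent copy of $\pi$.

\begin{proof}[Proof of \textbf{Theorem \ref{thm:lower}}]
Put $x=m/\log n$, which is large when $c$ is small. Let $r=\lfloor x\log x/100\rfloor$. Then $\sqrt x\le r\le m/100$. Let
\[
q=\Big\lfloor\frac{m-2r}{3(r+1)}\Big\rfloor\ge\frac{m}{10r}.
\]
Given the pairs, form $q(r+1)$ groups of three unpaired vertices by a fixed rule. Distribute the groups uniformly at random over the $r+1$ gaps before, between and after the pairs, with $q$ groups in each gap. Put the leftover vertices in the first gap, and order each gap by label. This defines $\pi$.

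For two independent orders, each $d_t$ is zero or at least $3$. Fix $J\subseteq\{1,\dots,r\}$. The probability that $d_t=0$ for all $t\in J$ is the reciprocal of a multinomial coefficient with $|J|+1$ parts, each at least $q$, summing to $q(r+1)$. Such a coefficient is smallest when all parts but one equal $q$. It is therefore at least
\[
\prod_{i=0}^{|J|-1}\binom{(r+1-i)q}{q}\ge\prod_{i=0}^{|J|-1}(r+1-i)^q\ge(r+1)^{q|J|/2}\ge\alpha^{-|J|}.
\]
The middle inequality holds because $2,\dots,r+1$ have geometric mean at least $\sqrt{r+1}$. The last holds because $\frac q2\log(r+1)\ge\frac{m\log x}{40r}\ge2.5\log n$. Summing over the possible sets $J=\{t:d_t=0\}$ in (\ref{eq:moments}), we obtain
\[
\mathbb E[\mathcal L^2\,\mathbf 1_{\rm good}]\le\big(1+420\sqrt{m/3}\big)^r\le(250\sqrt m)^r .
\]

Now draw the pairs uniformly at random as well, and give the algorithm $n$ samples with precision matrix $K$. Say that it \textit{succeeds} if its output has at most $r/4$ wrong adjacencies relative to $\G_\pi$. This event involves the pairs but not $\pi$. A successful output has at most $5r/4$ non-adjacent pairs, and these include at least $3r/4$ of the chosen pairs.

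Under the unconditional law of $g$, the output is independent of the pairs. Each pair, given all the others, is uniform among at least $m^2/4$ unordered pairs. So success has probability at most $2^r(5r/m^2)^{3r/4}\le(2m^{-3/4})^r$. Under the planted law, the Cauchy--Schwarz inequality now gives
\[
\Pr(\text{success and $g$ good})\le\big(500\,m^{-1/4}\big)^{r/2}=o(1).
\]
By \textbf{Lemma \ref{lem:couple}}, we may replace $K$ by $K_0$, and then $K_0$ by a draw from the Wishart prior on $\G_\pi$. With probability at least $0.9$, the distribution is then $4$-regular and the output has more than $r/4\ge c\rho(x)$ wrong adjacencies. By averaging, this holds for some fixed $\G^*=\G_\pi$.

Averaging once more, it holds for some fixed values $\tau_j$. They satisfy $\tau_j\le4$, since $4$-regularity is possible. Given them, the coefficients are independent with densities at most $\sqrt{4\nu/(2\pi)}\le8\sqrt m$.
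\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:sgs}}]
The Wishart prior on a complete DAG is the unconditional law of $K$. Take $r=1$ and any pair $(a_1,b_1)$. Place each other vertex before or after the pair by a fair coin. For two independent orders, $|R_1'\setminus R_1|$ is binomial with parameters $m-2$ and $1/4$. Hence $\Pr(d_1<m/8)\le e^{-c'm}$ for an absolute $c'>0$. If $c<c'$, then for large $m$,
\[
\mathbb E\,\psi(d_1)\le420\sqrt8+2ne^{-c'm}\le1200 .
\]
By (\ref{eq:moments}) and the Cauchy--Schwarz inequality, with probability at least $0.99^2/1200$ the matrix $g$ is good and lies in some $\mathcal A_\pi$. Fix such $g$ and $\pi$. Under $K_0$, the variables $X_{a_1}$ and $X_{b_1}$ are independent given the variables before them. By \textbf{Lemma \ref{lem:couple}}(b), the test of this CI accepts under $K$ with probability at least $1/2-o(1)$. So every edge is deleted with probability bounded below by an absolute constant.
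\end{proof}

\section{Proof of Theorem \ref{thm:bic}}
\label{app:bic}

Put $\delta=n^{-9/20}$, and keep the notation of \textbf{Appendix \ref{app:tangent}}, whitening at the true $\Sigma$. Condition on coefficients for which $\Prob$ is $\kappa$-regular and no failure occurs in the proof of \textbf{Theorem \ref{thm:main}}. This costs a failure probability of $n^{-\Omega(1)}$.

Call a representative $\cH$ from that proof a \textit{rival} if it is $\delta$-Markovian and $t=\err(\G^*,\cH)>C\rho(m/\log n)$. For large $C$, every $\delta$-Markovian MEC with such an error has a rival, and every rival satisfies (\ref{eq:record}). In particular $\ex(\cH)\ge1$. The set of rivals does not depend on the sample.

\medskip\noindent\textit{Step 1: concentration.} Let $\hat\Sigma$ be the sample second-moment matrix, and put $\Xi=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$. For $A\in\cS$ of unit norm, $n\la A,\Xi\ra$ is a weighted sum of independent centered $\chi^2_1$ variables. The weights are the eigenvalues of $A$, each repeated $n$ times. Apply Bernstein's inequality to a $\frac12$-net of the unit sphere of a subspace. This gives an absolute constant $C_1$ such that, for any fixed orthogonal projection $R$ on $\cS$ of rank at most $k\ge1$, and any $0\le y\le n-k$,
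\begin{equation}
\label{eq:conc}
\Pr\big(n\|R\Xi\|^2>C_1(k+y)\big)\le e^{-y}.
\end{equation}
In particular, for large $C$, we have $\|\Xi\|\le\delta/100$ except with probability $1/n$. Assume this below.

\medskip\noindent\textit{Step 2: high-scoring DAGs are $\delta$-Markovian.} Put $\ell(A)=\la A,\Xi\ra+D(A)$. Let $A_\cH$ minimize $\ell$ subject to $I+A$ lying in the whitened model of $\cH$. Up to a term independent of $\cH$,
\[
\BIC(\cH)=-n\,\ell(A_\cH)-|\E(\cH)|\log n .
\]
Suppose that $\BIC(\cH)\ge\BIC(\G^*)$. Since $\ell(A_{\G^*})\le\ell(0)=0$, we get $\ell(A_\cH)\le m^2(\log n)/n\le\delta^2/100$. Hence $D(A_\cH)\le(\delta^2+\delta\|A_\cH\|)/100$. By (\ref{eq:D}), $\|A_\cH\|\le\delta$, and so $\cH$ is $\delta$-Markovian. As BIC is constant on MECs, it remains to exclude the rivals.

\medskip\noindent\textit{Step 3: a rival gains likelihood in few directions.} For each rival, fix a point $I+A_0$ of its whitened model with $\|A_0\|\le3\delta$. Fix also a subspace $\cW$ witnessing the tangency in (\ref{eq:record}). Both are chosen independently of the sample. Put
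\[
\mathcal T:=T_{\G^*}+\Pi_\cH(\cW^\perp)+\R A_0 ,
\]
and let $R_\cH$ project onto the orthogonal complement of $T_{\G^*}$ in $\mathcal T$. Its rank is at most $2\,\ex(\cH)+1\le3\,\ex(\cH)$.

Suppose that the rival scores at least as well as $\G^*$. The function $f$ of \textbf{Appendix \ref{app:tangent}} vanishes at both $I+A_\cH$ and $I+A_0$. Taylor's theorem gives $f'(A_\cH-A_0)=O_*(\delta^2)$. By (\ref{eq:inverse}), $A_\cH-A_0$ is within $O_*(\delta^2)$ of $\Pi_\cH(A_\cH-A_0)$. Split $A_\cH-A_0$ along $\cW$ and $\cW^\perp$, and use tangency on the first part. It follows that $A_\cH$ is within $O_*(\delta^{4/3})$ of $\mathcal T$. By (\ref{eq:D}) and completing the square,
\[
\ell(A_\cH)\ge-\tfrac12\|\Pi_{\G^*}\Xi\|^2-\tfrac12\|R_\cH\Xi\|^2-O_*(\delta^{7/3}).
\]

For the true DAG, write $-\Pi_{\G^*}\Xi=\sum_jc_j\circ\varepsilon_j$ with $c_j\in\operatorname{range}(P_j)+\R\varepsilon_j$. Then $\sum_j|c_j|^2\le\|\Xi\|^2$. The matrix $\sum_j(\varepsilon_j+c_j)(\varepsilon_j+c_j)^\top$ lies in the whitened model of $\G^*$, and it is within $\delta^2$ of $I-\Pi_{\G^*}\Xi$. Therefore
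\[
\ell(A_{\G^*})\le-\tfrac12\|\Pi_{\G^*}\Xi\|^2+O(\delta^3).
\]
Since $n\delta^{7/3}=n^{-1/20}$, comparing the two scores gives, for large $C$,
\begin{equation}
\label{eq:gain}
\ex(\cH)\log n\le\tfrac n2\|R_\cH\Xi\|^2+1 .
\end{equation}

\medskip\noindent\textit{Step 4: the union bound.} Put $b=1/(4C_0C_1)$. By \textbf{Lemma \ref{lem:count}}, for large $C$ there are at most $n^{bt}$ rivals with error $t$. Apply (\ref{eq:conc}) to each $R_\cH$ with $k=3\,\ex(\cH)$ and $y=2bt\log n$. This is allowed because $t$ and $\ex(\cH)$ are at most $m^2$. The total exceptional probability is at most $\sum_{t\ge1}n^{-bt}\le2n^{-b}$. Outside the exceptional event, $t<2C_0\,\ex(\cH)$ gives
\[
\tfrac n2\|R_\cH\Xi\|^2\le\tfrac32C_1\,\ex(\cH)+\tfrac12\,\ex(\cH)\log n
\]
for every rival. As $\ex(\cH)\ge1$ and $n\ge2^C$, this contradicts (\ref{eq:gain}) for large $C$. So no rival scores as well as $\G^*$. Adding the exceptional probabilities proves the theorem. \hfill$\square$

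\end{document}
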